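# Exact Minimax Constants in Local Functional Hypothesis Testing

Claude

*Autonomous unpublished manuscript*

*A signal observed in white noise is to be detected on a given interval, where under the alternative it lies in a Besov ball $B^s_{p,q}$. We find the smallest detectable average power up to a factor $1+o(1)$, for all $1\le p,q\le\infty$, all $s>(1/p-1/2)_+$ and fixed error probabilities. The ball is defined by differences of the function itself, not by coefficients in a basis. The constant is the critical value of a limiting Gaussian testing problem. For $q\ge p$ this problem is convex and the minimax error has the familiar Gaussian form. We prove that this form can fail for $q<p$.*

*Key words: Besov spaces, exact constants, local signal detection, minimax hypothesis testing, non-convex alternatives.*

## 1. Introduction

We observe
$$dY(t)=f(t)\,dt+\varepsilon\,dW(t),\qquad t\in[0,1],\tag{1}$$
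where $W$ is a standard Wiener process, and must decide whether $f$ vanishes on an interval $\Omega_\Delta$ of length $\Delta$. Under the alternative, $f$ is smooth on $\Omega_\Delta$ and its average power $\gamma(f)=\Delta^{-1}\int_{\Omega_\Delta}f^2$ is at least $\gamma$. The question is how small $\gamma$ may be.

For $\Delta=1$, the order of the critical $\gamma$ was found by Ingster [9, 10], and for inhomogeneous Besov classes by Lepski & Spokoiny [15] and Ingster & Suslina [11]. Spokoiny [16] treated adaptation. Baraud [4] and Abdalla, Paouris & Vershynin [1] give non-asymptotic bounds, up to constant factors.

Put $p'=\min(p,2)$, $s'=s-1/p'+1/2$ and $s''=s-1/(2p')+1/4$. For shrinking intervals, Abramovich & Heller [2, Theorem 2.1] give the rate
$$\varepsilon^{8s''/(4s''+1)}\Delta^{-(2s+1)/(4s''+1)}\ \text{ if }\varepsilon\Delta^{-s'}\to0,\qquad \varepsilon^2\Delta^{-1}\ \text{ otherwise},\tag{2}$$
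assuming $sp>1$, and $s>1/2$ when $p\ge2$.

Exact constants are known for classes defined through the coefficients in an orthonormal basis. Ermakov [7] found them for ellipsoids; see also [8, 14]. Ingster & Suslina [11, 12, 13] found them for $\ell_p$-ellipsoids and for Besov *bodies* with $q\ge\min(p,2)$. In these results a convex extremal problem produces a minimax Type II error of the form $\Phi(z_{1-\alpha}-u)$. For Besov *balls*, [11] gives only distinguishability conditions, since the equivalence of function and wavelet norms does not preserve constants.

This paper gives the exact asymptotics for Besov balls. Let
$$\sigma=s-\frac1p+\frac12,\qquad R=\frac{M\Delta^{\sigma}}{\varepsilon},\qquad \gamma_0=\frac{\varepsilon^2}{\Delta}R^{2/(4s''+1)},$$
where $M$ is the radius of the ball. We show that the critical average power is $(C_*+o(1))\gamma_0$ as $R\to\infty$, and we identify $C_*$. The only smoothness condition is $s'>0$. The proof uses no convexity. This matters, because for $q<p=2$ we show that the limiting error is not of Gaussian form.

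For $p\le2$, $\gamma_0$ is the first rate in (2). For $p>2$ it has the smaller factor $\Delta^{-(2s+2/p)/(4s+1)}$, so (2) needs a correction. Rescaling multiplies the Besov seminorm by $\Delta^\sigma$, which equals the factor $\Delta^{s'}$ used in [2] only when $p\le2$.

Several tools are borrowed. Rescaling is used in [2]. Sign-symmetric product priors, and the Hilbert norm on priors with kernel $\cosh-1$, are due to Ingster [10, 13]. Our preliminary level-by-level tests play the role of the thresholded statistics in [16]. The new steps are to cut a signal into blocks with almost no increase of its seminorm, and to transfer an arbitrary test from the limiting problem to these blocks.

Section 2 states the results and describes the test. Section 3 contains concluding remarks. The proofs are in the Appendix.

## 2. Exact Local Testing

### 2.1. The testing problem

Fix an integer $m\ge1$ and $1\le p,q\le\infty$. Assume that either $(1/p-1/2)_+<s<m$, or $s=m$ and $q=\infty$. Let $D_hf=f(\cdot+h)-f$ and
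$$N(u)=\|h^{-s}u(h)\|_{L_q((0,\infty),\,dh/h)},\qquad |f|_I=N\big(h\mapsto\|D_h^mf\|_p\big).$$
Here the $L_p$-norm is over those $t$ for which $[t,t+mh]\subset I$. The case $p=q=\infty$ gives the Hölder–Zygmund classes. For $s=m$, the seminorm equals $\|f^{(m)}\|_p$ if $p>1$, and the total variation of $f^{(m-1)}$ if $p=1$ [6, Ch. 2].

We test $H_0$: $f=0$ on $\Omega_\Delta$ against
$$\mathcal F(\gamma)=\{f:\ \|f\|_{L_p(\Omega_\Delta)}+|f|_{\Omega_\Delta}\le M,\ \gamma(f)\ge\gamma\}.$$
Fix $\alpha,\beta>0$ with $\alpha+\beta<1$ and put
$$\beta^*(\gamma)=\inf_{\phi\text{ of level }\alpha}\ \sup_{f\in\mathcal F(\gamma)}E_f(1-\phi),\qquad\gamma^*=\inf\{\gamma:\beta^*(\gamma)\le\beta\}.$$
Tests may be randomized. This does not change $\beta^*$, by Lyapunov's convexity theorem applied to a finite $L_2$-net of the ball.

### 2.2. The minimax constant

The limiting problem is indexed by *patterns*. Each pattern $\lambda$ has an energy $\mathcal E(\lambda)$ and a roughness profile $u_\lambda$. Write $\tau_tg=g(\cdot-t)$.

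**Definition 2.1.** For $p<2$, a pattern is a finitely supported positive measure $\lambda$ on $C_c^\infty(\mathbb R)$. We set
$$\mathcal E(\lambda)=\int\|g\|_2^2\,\lambda(dg),\qquad u_\lambda(h)^p=\int\|D_h^mg\|_p^p\,\lambda(dg),$$
$$\langle\lambda,\lambda'\rangle=\iiint\big(\cosh\langle g,\tau_tg'\rangle-1\big)\,dt\,\lambda(dg)\lambda'(dg').$$
For $p\ge2$, a pattern is the law $\lambda$ of a strictly stationary process $G$ with smooth paths. We require that $G$ and each of its derivatives be bounded by a constant, and that $c_\lambda(t)=EG(0)G(t)$ be square integrable. We set
$$\mathcal E(\lambda)=c_\lambda(0),\qquad u_\lambda(h)=\|D_h^mG(0)\|_{L_p(\lambda)},\qquad\langle\lambda,\lambda'\rangle=\tfrac12\int c_\lambda c_{\lambda'}.$$

Both forms are positive semidefinite (see Section 4.2), so patterns are represented by vectors in a Hilbert space. Let
$$\mathcal K=\{\lambda:\ \mathcal E(\lambda)\ge1,\ N(u_\lambda)\le1\}.$$

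For a finite set $\Theta$ of vectors, let $\beta_\alpha(\Theta)$ be the minimax Type II error at level $\alpha$ for testing $\mathcal N(0,I)$ against $\{\mathcal N(\theta,I):\theta\in\Theta\}$ on the span of $\Theta$. For an infinite set, take the supremum over finite subsets. Define the nonincreasing function
$$B(x)=\beta_\alpha(x^\mu\mathcal K),\qquad\mu=\frac{4s''+1}{4s'}=1+\frac1{2p's'}.$$

**Theorem 2.1.** (i) *Let $\varepsilon$, $\Delta$ and $M$ vary in any way such that $R\to\infty$. Then for every $x>0$,*
$$B(x+)\le\liminf\beta^*(x\gamma_0)\le\limsup\beta^*(x\gamma_0)\le B(x-).\tag{3}$$
*Moreover, $C_*=\inf\{x:B(x)\le\beta\}$ is positive and finite, and*
$$\gamma^*=(C_*+o(1))\,\frac{\varepsilon^2}{\Delta}\Big(\frac{M\Delta^\sigma}{\varepsilon}\Big)^{2/(4s''+1)}.\tag{4}$$

(ii) *Let $c_0$ be the noncentrality at which the level $\alpha$ chi-square test with $m$ degrees of freedom has power $1-\beta$. If $M\Delta^{1/2}/\varepsilon$ is large enough, then*
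$$c_0\le\Delta\varepsilon^{-2}\gamma^*\le c_0+CR^2,\qquad C=C(s,p,q,m).$$

Part (ii) gives the rate $\varepsilon^2/\Delta$ when $R$ is bounded, and its exact constant when $R\to0$. The next theorem describes the form of $B$.

**Theorem 2.2.** (i) *If $q\ge p$, then $\kappa=\inf_{\lambda\in\mathcal K}\langle\lambda,\lambda\rangle^{1/2}$ is positive and*
$$B(x)=\Phi(z_{1-\alpha}-\kappa x^\mu)\quad\text{for all }x>0.\tag{5}$$
*Hence $C_*=\big((z_{1-\alpha}+z_{1-\beta})/\kappa\big)^{1/\mu}$.*

(ii) *If $q<p=2$, then (5) holds for no constant $\kappa$.*

**Remark 2.1.** For $p=2$, write $c_\lambda(t)=\int e^{i\omega t}S(\omega)\,d\omega$. Then
$$\mathcal E=\int S,\qquad u(h)^2=\int\big(2\sin\tfrac{h\omega}2\big)^{2m}S(\omega)\,d\omega,\qquad\langle S,S'\rangle=\pi\int SS'.\tag{6}$$
Every even, compactly supported $S\ge0$ in $L_2$ occurs: take a sinusoid with random frequency and uniform phase. For $s=m$ the minimizer is proportional to $(4m+1-\omega^{2m})_+$, and $\kappa^2=\pi(2m+1)(4m+1)^{-1-1/(2m)}$. This is Ermakov's constant [7].

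### 2.3. An asymptotically minimax test

Let $t_0$ be the left end of $\Omega_\Delta$. For $T>0$ put $F(t)=\varepsilon^{-1}(\Delta/T)^{1/2}f(t_0+\Delta t/T)$. The model becomes $dY=F\,dt+dW$ on $(0,T)$, with $\|F\|_2^2=\Delta\gamma(f)/\varepsilon^2$. The ball becomes
$$(\Delta/T)^s\|F\|_p+|F|\le RT^{-\sigma}.\tag{7}$$

Let $T_0=R^{4/(4s''+1)}$, and obtain $T$ by rounding $T_0$ up to a multiple of a fixed number. Set
$$(a,b)=\begin{cases}(1,T^{-1/2}),&p<2,\\(T^{-1/4},1),&p\ge2,\end{cases}\qquad r=a(bT)^{1/p}.$$
Then $a^2b=T^{-1/2}$, $RT^{-\sigma}\le r$ and $RT^{-\sigma}\sim r$. The condition $\gamma(f)\ge x\gamma_0$ reads $\|F\|_2^2\ge x\sqrt{T_0}$.

Let $\Pi_\ell$ be the orthogonal projection onto piecewise polynomials of degree less than $m$ on consecutive cells of length $\ell$. Let $F^{(0)}$ be the coefficient vector of $\Pi_1F$, and $F^{(j)}$, $j\ge1$, that of $(\Pi_{2^{-j}}-\Pi_{2^{1-j}})F$. The bases are orthonormal, with $m$ functions on each cell of length $1$ and $2^{1-j}$ respectively. Let $Y^{(j)}$ be the empirical coefficients and $H_k$ the monic Hermite polynomials.

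The test has four steps. Its ingredients are chosen in Section 4.3 from a small dyadic number $\eta$.

1. Reject if $\sum_lH_2(Y_l^{(0)})>K\sqrt T$, or if $\sum_lH_k(Y^{(j)}_l)>K2^j\sqrt T$ for some $j\ge0$, or if
$$\Lambda=\frac1J\sum_{j=1}^J\frac{\|\Pi_{2^j}dY\|_2^2-d_j}{\sqrt{d_j}}>J^{-1/4},\qquad d_j=mT2^{-j}.$$

2. Draw $j$ uniformly from $\{1,\dots,J\}$ and put $L=2^j/\vartheta$, $n=T/L$. Draw $U$ uniformly from the multiples of $\eta L$ in $[0,L)$. For $1\le i<n$, let $F_i\in L_2(0,L)$ be the translated restriction of $F$ to $U+((i-1)L,iL)$. Put $F_n=0$.

3. Apply a contraction $A$ of finite rank $d$ to the data on each block. Add independent noise to obtain independent $X_i'\sim\mathcal N(AF_i,I_d)$. In the same way obtain from these $X_i\sim\mathcal N(g_i,I_d)$, where $g_i=\rho AF_i$ and $\rho=(1+\eta)^{-2}$. If $p<2$, reject when $\sum_ie(X_i')$ is large, where $e(y)=\min(\exp(c_1|y|^2),K_3)$.

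4. Otherwise reject with probability $\psi\big(n^{-1/2}\sum_i\phi(X_i)\big)$, where $\phi$ is a finite vector of even functions.

**Theorem 2.3.** *Let $0<x_0<x$ and let $\eta$ be small enough. The ingredients can be chosen, independently of $\varepsilon,\Delta,M$, so that as $R\to\infty$ the level is at most $\alpha+4\eta+o(1)$ and the Type II error over $\mathcal F(x\gamma_0)$ is at most $B(x_0)+7\sqrt\eta+o(1)$.*

## 3. Concluding Remarks

The case $\Delta=1$ of Theorem 2.1 gives the exact constant for global testing. The upper bounds use only the seminorm, so all results also hold for the class $\{|f|_{\Omega_\Delta}\le M\}$.

In general $C_*$ is a variational constant, and we have no closed form for it. For $q<p$ we have not shown that $B$ is continuous. Thus (3) gives a limit outside a countable set of $x$, whereas (4) holds for every $\alpha$ and $\beta$. We do not decide whether (5) holds when $q<p\ne2$. The test uses the parameters of the ball, and adaptive constants are not considered.

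## 4. Appendix

### 4.1. Preliminaries

Constants $C$ do not depend on $T$ or $F$. For $p=\infty$, $\ell_p$-sums are maxima. The letter $\xi$ denotes a standard normal vector.

The functional $N$ is monotone and subadditive, and $N(u(\cdot/\ell))=\ell^{-s}N(u)$. Also $N(\min(h^{s_0},h^{s_1}))<\infty$ if $0\le s_0<s$ and either $s_1>s$ or $s_1=m$.

*Gaussian problems.* For a finite family with Gram matrix $\Gamma$, the value $\beta_\alpha$ depends only on $\Gamma$. It is continuous in $\Gamma$, as one sees by using the columns of $\Gamma^{1/2}$. It is nonincreasing in the positive semidefinite order, since $\mathcal N(A\theta,I)$ can be simulated from $\mathcal N(\theta,I)$ for any contraction $A$. Multiplying a test of level $\alpha+\delta$ by $\alpha/(\alpha+\delta)$ restores level $\alpha$ and loses at most $\delta/\alpha$ in power.

*Scaling.* Let $\ell=x^{1/(p's')}$. For $p<2$, replace each atom $g$ by $\ell^{-1/2}g(\cdot/\ell)$ and multiply $\lambda$ by $x$. For $p\ge2$, replace $G$ by $\sqrt x\,G(\cdot/\ell)$. This bijection preserves $N(u_\lambda)$, multiplies energies by $x$, and multiplies inner products by $x^2\ell=x^{2\mu}$. Hence
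$$B(x)=\beta_\alpha\{\lambda:\mathcal E(\lambda)\ge x,\ N(u_\lambda)\le1\}.\tag{8}$$

*Approximation.* Let $\omega_k(F,h)_I=\sup_{v\le h}\|D_v^kF\|_p$, with norms taken on $I$. We use three classical inequalities [6, Chs. 2 and 6], valid for $h\le|I|$ and $1\le k<m$:
$$\omega_m(F,h)_I\le \frac Ch\int_0^h\|D_v^mF\|_p\,dv,\qquad\inf_{\deg P<m}\|F-P\|_p\le C\omega_m(F,|I|)_I,$$
$$\omega_k(F,h)_I\le Ch^k\Big(|I|^{-k}\|F\|_p+\int_h^{|I|}\omega_m(F,v)_I\,v^{-k-1}dv\Big).$$
The second is Whitney's and the third is Marchaud's. The first comes from taking norms, and averaging over $v$, in the identity
$$D_h^mF=\sum_{j=1}^m(-1)^j\binom mj\big[D^m_{jv}F(\cdot+jh)-D^m_{h+jv}F\big].$$

The first inequality, with those of Minkowski and Hölder, gives
$$\big\|(\omega_m(F,h)_{I_i})_i\big\|_{\ell_p}\le Ch^s|F|\tag{9}$$
for disjoint subintervals $I_i$ of length at least $h$. The projections $\Pi_\ell$ are uniformly bounded on $L_p$, and all norms on polynomials of degree less than $m$ are equivalent. Therefore
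$$\|F-\Pi_\ell F\|_p\le C\ell^s|F|,\qquad\Big(\sum_Q\|(\Pi_{\ell/2}-\Pi_\ell)F\|_{L_2(Q)}^p\Big)^{1/p}\le C\ell^\sigma|F|,\tag{10}$$
where $Q$ runs over the cells of length $\ell$. For $p\le2$, summing the last bound over $\ell,\ell/2,\dots$ gives
$$\Big(\sum_i\|F-\Pi_\ell F\|_{L_2(I_i)}^p\Big)^{1/p}\le C\ell^\sigma|F|\tag{11}$$
whenever the $I_i$ are disjoint unions of such cells.

### 4.2. Blocks

Given $\eta\in(0,1/4)$ and $L>0$, let $\mathcal D=C_c^\infty(\eta L/2,L-\eta L/2)$. Fix a window $w=w_0(\cdot/L)\in\mathcal D$, where $w_0$ depends only on $\eta$, $0\le w_0\le1$, and $w_0=1$ on $[\eta,1-\eta]$.

For a measure $\nu$ on functions, put
$$u_\nu(h)=\begin{cases}\|D_h^mg(t)\|_{L_p(\nu(dg)\,dt/L)},&mh\le\eta L,\\2^m\|g(t)\|_{L_p(\nu(dg)\,dt/L)},&mh>\eta L.\end{cases}$$
For a finite family in $L_p(\mathbb R)$, define the seminorm $[\![(g_i)]\!]=N(u_\nu)$ with $\nu=L\sum_i\delta_{g_i}$. If all $g_i$ vanish outside $(\eta L/2,L-\eta L/2)$, then
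$$\Big|\sum_i\pm\tau_{(i-1)L}g_i\Big|\le[\![(g_i)]\!].\tag{12}$$
Indeed, for $mh\le\eta L$ the differences of distinct terms have disjoint supports.

A *block measure* is a finitely supported positive measure on $\mathcal D$, of mass at most one if $p\ge2$. Let $\chi(y)=\cosh y-1$ for $p<2$ and $\chi(y)=y^2/2$ for $p\ge2$. Put
$$\mathcal E(\nu)=\frac1L\int\|g\|_2^2\,d\nu,\qquad[\nu,\nu']=\frac1L\iint\chi(\langle g,g'\rangle)\,d\nu\,d\nu'.$$

For a finitely supported signed $\nu$, consider $Q(t)=\iint\chi(\langle g,\tau_tg'\rangle)\,d\nu\,d\nu$. It is smooth and compactly supported. It is positive definite because $\chi$ has nonnegative Taylor coefficients. Thus $\int Q\ge0$, which proves the semidefiniteness claimed in Section 2.2 for $p<2$; for $p\ge2$ it is evident. If $\nu$ lives on $\mathcal D$, then $Q$ vanishes outside $(-L,L)$, and Poisson summation gives the classical bound (cf. [5])
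$$\int Q\le\sum_{j\in\mathbb Z}\hat Q(2\pi j/L)=LQ(0).\tag{13}$$

**Lemma 4.1.** (a) *A finite family of block measures with $\mathcal E(\nu)\ge x$ and $N(u_\nu)\le1$ has $\beta_\alpha\le B(x)$.*

(b) *Let patterns $\lambda_1,\dots,\lambda_k$ and $\delta>0$ be given. For some $\eta$ and $L$ there are block measures $\nu_j$ with $N(u_{\nu_j})\le N(u_{\lambda_j})+\delta$, whose energies and inner products are within $\delta$ of those of the $\lambda_j$.*

*Proof.* (a) For $p<2$ take $\lambda=\nu/L$. For $p\ge2$, complete $\nu$ to a probability by an atom at $0$. Place independent draws from it, with independent random signs, on consecutive blocks of length $L$. Shift the result by a uniform variable on $(0,L)$. This gives a pattern with $c_\lambda(t)=L^{-1}\int\langle g,\tau_tg\rangle\,d\nu$.

In both cases $\mathcal E(\lambda)=\mathcal E(\nu)$, $u_\lambda\le u_\nu$, and
$$\langle\lambda,\lambda'\rangle=L^{-2}\iiint\chi(\langle g,\tau_tg'\rangle)\,dt\,d\nu\,d\nu'.$$
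For $p\ge2$ the last identity is Parseval's. Applying (13) to linear combinations shows that the Gram matrix of the block measures dominates that of the patterns. Now use (8).

(b) Let $p<2$. After a translation, all atoms are supported in some $(0,L_0)$. Take $\nu_j=\int\tau_t\lambda_j\,dt$ over $\eta L/2<t<L-\eta L/2-L_0$. As $L\to\infty$, the energies and inner products tend to $1-\eta$ times their targets. Also $u_{\nu_j}\le u_{\lambda_j}+C\mathbf 1\{mh>\eta L\}$, and $N$ of the last term tends to zero. Replace the integral by a fine Riemann sum to make the support finite.

Let $p\ge2$. Take for $\nu_j$ the law of $wG_j$. Its energy is $\mathcal E(\lambda_j)\int w_0^2$, and by dominated convergence
$$[\nu_j,\nu_l]=\frac1{2L}\iint w^2(t)w^2(t')\,(c_{\lambda_j}c_{\lambda_l})(t-t')\,dt\,dt'\to\langle\lambda_j,\lambda_l\rangle\int w_0^4.$$
Use the Leibniz rule
$$D_h^m(wG)=\sum_{i=0}^m\binom mi(D_h^iw)(\cdot+(m-i)h)\,D_h^{m-i}G.\tag{14}$$
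For $mh\le\eta L$, the term with index $i\ge1$ contributes at most $C(h/L)^i\min(h,1)^{m-i}$ to $u_{\nu_j}$. For larger $h$, $u_{\nu_j}\le C$. Hence, for fixed $0<s_0<\min(s,1)$,
$$u_{\nu_j}(h)\le u_{\lambda_j}(h)+CL^{-s_0}\min(h^{s_0},h^m),$$
with $C$ independent of $L$. The paths of $wG_j$ form a totally bounded set in $C^m$. Mapping them to a fine finite net makes the support finite and changes all quantities arbitrarily little.

In both cases, take $\eta$ small and then $L$ large. $\square$

The next lemma says that cutting is almost free on blocks where the $L_p$-norm is small.

**Lemma 4.2.** *For every $\eta$ there is $\zeta\in(0,1)$ with the following property. For every $L$ and every finite-dimensional $\mathcal P\subset L_2(0,L)$, there is a finite-rank $L_2$-contraction $A:L_2(0,L)\to\mathcal D$ such that:*

(a) *$\|AP-wP\|_2\le\eta\|P\|_2$ for $P\in\mathcal P$;*

(b) *if $|F|\le r$ and the restrictions $F_i$ of $F$ to disjoint intervals of length $L$ satisfy $(\sum_i\|F_i\|_p^p)^{1/p}\le\zeta L^sr$, then $[\![(AF_i)]\!]\le(1+\eta)^2r$.*

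*Proof.* We first show that $[\![(wF_i)]\!]\le(1+\eta)r$. By scaling, assume $L=r=1$. By (9), the $\ell_p$-norm of $(\omega_m(F_i,v))_i$ is at most $C\min(v^s,\zeta)$.

If $mh\le\eta/2$, every nonzero difference of $wF_i$ uses only points of $(0,1)$. The term $i=0$ of (14) contributes at most $\|D_h^mF\|_p$. By the inequalities of Marchaud and Minkowski, the other terms contribute at most
$$C_\eta h^m\Big(\zeta+\int_h^1\min(v^s,\zeta)\,v^{-m}dv\Big).$$
Put $t=\min(s,1/2)$ and $s_1=\min(m,s+1/4)$. We have $\min(v^s,\zeta)\le\zeta^{t/s}v^{s-t}$, $(h/v)^m\le(h/v)^{s_1}$ and $s-t-s_1>-1$. So the displayed expression is at most $C_\eta\zeta^{t/s}h^{s_1}$. If $mh>\eta/2$, the whole profile is at most $2^m\zeta$. Therefore
$$[\![(wF_i)]\!]\le1+C_\eta\zeta^{t/s}N(\min(h^{s_1},1)),$$
which is at most $1+\eta$ for small $\zeta$.

Now put $AP=\varphi_\delta*\Pi_\ell(wP)$, where $\varphi_\delta$ is a smooth probability mollifier of width $\delta\le\eta L/m$ and $L/\ell$ is an integer. Convolution with $\varphi_\delta$ does not increase $[\![\cdot]\!]$. By (10) and (12), the errors $wF_i-\Pi_\ell(wF_i)$ have $\ell_p(L_p)$-norm at most $C\ell^sr$. After convolution their profile is at most $C\ell^sr\min((h/\delta)^m,1)$, so their seminorm is at most $C(\ell/\delta)^sr$. Taking $\delta$ and $\ell/\delta$ small gives (a), (b), and range in $\mathcal D$. $\square$

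### 4.3. Proof of Theorem 2.3

Let $|F|\le r$ and $\|F\|_2^2\ge(x-o(1))\sqrt T$. All $o(1)$ terms are uniform in $F$.

*Step 1: high frequencies.* Fix an even $k\ge4$. If $p<2$, take it so large that $t=(2-p)/(k-p)$ satisfies $\sigma p(1-t)>t$.

We have $EH_k(y+\xi)=y^k$ and $\operatorname{Var}H_k(y+\xi)\le C(1+y^{2k-2})$. So the statistic at level $j$ has mean $m_j=\|F^{(j)}\|_k^k$ and variance at most $C(2^jT+m_j^{2-2/k})$. The same holds with $2$ in place of $k$. By Chebyshev's inequality, for large $K$ the Hermite tests have total level at most $\eta$, and they reject with probability at least $1-\eta-o(1)$ unless
$$\|F^{(0)}\|_2^2\le2K\sqrt T,\qquad\|F^{(j)}\|_k^k\le2K2^j\sqrt T\quad(j\ge0).\tag{15}$$
We may therefore assume (15).

Then $\|F^{(j)}\|_2^2\le C_\eta2^{-cj}\sqrt T$ for some $c>0$. For $p\ge2$ this follows from (10) and $\|\cdot\|_2\le T^{1/2-1/p}\|\cdot\|_p$. For $p<2$ it follows from (10), (15) and the inequality $\|y\|_2^2\le\|y\|_p^{p(1-t)}\|y\|_k^{kt}$. Hence there are $K_1$ and $j_0$, independent of $x$, such that $F^\circ=\Pi_{2^{-j_0}}F$ satisfies
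$$\|F\|_2^2\le K_1\sqrt T,\qquad\|F-F^\circ\|_2^2\le\eta^2\sqrt T.\tag{16}$$
By (15) and Hölder's inequality, every union $V$ of unit cells satisfies
$$\|F^\circ\|_{L_2(V)}^2\le C_\eta\big(|V|/\sqrt T\big)^{1-2/k}\sqrt T.\tag{17}$$

*Step 2: low frequencies.* Take $\zeta$ from Lemma 4.2, and let $\vartheta\le\vartheta_1\le\eta$ be negative powers of two. Call a block $I$ *oscillating* if
$$\|F\|_{L_2(I)}\le2\|F-\Pi_{\vartheta L}F\|_{L_2(I)}.$$
For $p\le2$, Hölder's inequality and (11) bound the $L_p$-norm of $F$ on the oscillating blocks by $C\vartheta^\sigma L^sr$. For $p>2$, each such block satisfies
$$\begin{aligned}\|F\|_{L_p(I)}&\le\|F-\Pi_{\vartheta_1L}F\|_{L_p(I)}+C(\vartheta_1L)^{1/p-1/2}\|F\|_{L_2(I)}\\&\le\|F-\Pi_{\vartheta_1L}F\|_{L_p(I)}+C\vartheta_1^{-1/2}\|F-\Pi_{\vartheta L}F\|_{L_p(I)},\end{aligned}$$
and (10) gives the bound $C(\vartheta_1^s+\vartheta_1^{-1/2}\vartheta^s)L^sr$. Fix $\vartheta_1$ and then $\vartheta$ so that the relevant bound is at most $\zeta L^sr/2$.

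Put $\eta_1=\min(\eta,\zeta^2/4)$ and choose $J$ such that
$$12J^{-1/2}\le\eta,\qquad 3J^{-1/4}\eta^{-1}\sqrt{m/\vartheta}\le\eta_1.$$
We take $T$ to be a multiple of $2^J/\vartheta$.

Under $H_0$, the $j$th and $l$th summands of $\Lambda$ have covariance $2\cdot2^{-|j-l|/2}$, so $\operatorname{Var}_0\Lambda\le12/J$. In general,
$$E_F\Lambda=\frac1J\sum_j\frac{\|\Pi_{2^j}F\|_2^2}{\sqrt{d_j}},\qquad\operatorname{Var}_F\Lambda\le\frac{12}J+\frac{4E_F\Lambda}{\sqrt{d_J}}.$$
So this test has level at most $\eta$, and it rejects with probability at least $1-\eta-o(1)$ unless $E_F\Lambda\le2J^{-1/4}$. Assume the latter.

By Markov's inequality, with probability at least $1-\eta$ the random $L$ satisfies $\|\Pi_{\vartheta L}F\|_2^2\le2J^{-1/4}\eta^{-1}\sqrt{mn/\vartheta}$. On a non-oscillating block, $\Pi_{\vartheta L}F$ carries at least three quarters of the energy. For such $L$, therefore,
$$\sum_{\text{non-oscillating}}\|F_i\|_2^2\le\eta_1\sqrt n.\tag{18}$$

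Call a block *light* if it is non-oscillating and, in the case $p<2$, also satisfies $\|F_i\|_2\le1$. For $p<2$, the other non-oscillating blocks satisfy
$$\sum\|F_i\|_p^p\le L^{1-p/2}\sum\|F_i\|_2^2\le\eta_1(L^sr)^p\le(\zeta L^sr/2)^p.$$
Take $A$ from Lemma 4.2, with $\mathcal P$ the range of $\Pi_{2^{-j_0}}$ on $(0,L)$. Part (b) of the lemma gives
$$[\![(g_i)_{i\text{ not light}}]\!]\le r.\tag{19}$$

*Step 3: retained energy.* Almost every point of $(L,T-L)$ lies where the window of its block equals one with probability at least $1-2\eta$ over $U$. By (17), $F^\circ$ has energy $o(\sqrt T)$ outside this interval. By Markov's inequality, with probability at least $1-\sqrt\eta$,
$$\sum_i\|wF_i^\circ\|_2^2\ge(1-2\sqrt\eta)\|F^\circ\|_2^2-o(\sqrt T).$$
Lemma 4.2(a) and (16) then give
$$T^{-1/2}\sum_i|g_i|^2\ge x_\eta-o(1),\qquad x_\eta=\rho^2\Big[\big((1-2\sqrt\eta)^{1/2}-\eta\big)(x-\eta^2)^{1/2}-\eta\Big]^2.\tag{20}$$
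We take $\eta$ so small that $x_\eta>x_0+4\eta$.

From now on fix one of the finitely many pairs $(L,U)$, and suppose that (18)–(20) hold. Identify the range of $A$ with $\mathbb R^d$.

If $\phi$ is Lipschitz or quadratic, then $\operatorname{Var}(\phi(g+\xi)-\phi(\xi))\le C_\phi|g|^2$. Since $\sum_i|g_i|^2\le K_1\sqrt T=o(n)$, writing $X_i=g_i+\xi_i$ gives
$$n^{-1/2}\sum_i\big(\phi(X_i)-E\phi(X_i)\big)=n^{-1/2}\sum_i\big(\phi(\xi_i)-E\phi(\xi)\big)+o_{L_2}(1).\tag{21}$$
The same holds for the $X_i'$.

*Step 4: tails, for $p<2$.* Since $\rho<1$, we can choose $c_1<1/4$ such that $c_2=c_1/((1-2c_1)\rho^2)>1/2$. Put $v=(1-4c_1)^{-d/4}$. The third step of the test rejects if
$$n^{-1/2}\sum_i\big(e(X_i')-Ee(\xi)\big)>v/\sqrt\eta.$$
For every truncation level $K_3$ we have $\operatorname{Var}e(\xi)\le v^2$. So the level is at most $\eta$. By (21), rejection has probability at least $1-\eta-o(1)$ unless the mean of the statistic is at most $2v/\sqrt\eta$. Assume this bound on the mean.

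By Anderson's inequality, $Ee(g/\rho+\xi)-Ee(\xi)\ge0$. As $K_3\to\infty$, this difference converges locally uniformly to $(1-2c_1)^{-d/2}(\exp(c_2|g|^2)-1)$. Given $r_0\ge1$, choose $K_3$ so that it is at least $(\exp(c_2|g|^2)-1)/2$ for $1\le|g|\le r_0$. Using (16) for the terms with $|g_i|<1$, we obtain
$$n^{-1/2}\sum_{|g_i|\le r_0}\big(\exp(c_2|g_i|^2)-1\big)\le K_2:=4v/\sqrt\eta+\exp(c_2)K_1\sqrt L.\tag{22}$$
The constant $K_2$ does not depend on $r_0$, which is chosen in Step 6.

*Step 5: the final statistic.* For $p<2$, let $\mathcal H$ be the space of even, centred functions in $L_2(\mathcal N(0,I_d))$, and put
$$\Psi_g(y)=\exp(-|g|^2/2)\cosh\langle g,y\rangle-1.$$
For $p\ge2$, let $\mathcal H$ be the subspace of centred quadratic forms, and put $\Psi_g(y)=(\langle g,y\rangle^2-|g|^2)/2$. In both cases
$$\langle\Psi_g,\Psi_{g'}\rangle=\chi(\langle g,g'\rangle),\qquad E\phi(g+\xi)=\langle\phi,\Psi_g\rangle\quad(\phi\in\mathcal H).$$
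So the vectors $\theta_\nu=L^{-1/2}\int\Psi_g\,d\nu$ have inner products $[\nu,\nu']$.

Let $\Theta$ be the set of $\theta_\nu$ for block measures $\nu$ on the range of $A$ that satisfy $\mathcal E(\nu)\ge x_0$, $N(u_\nu)\le1$, and
$$\mathcal E(\nu)\le K_1\ \text{ if }p\ge2,\qquad L^{-1/2}\int\big(\exp(c_2|g|^2)-1\big)d\nu\le K_2\ \text{ if }p<2.$$

The set $\Theta$ is relatively compact. For $p\ge2$ it is bounded and $\mathcal H$ is finite-dimensional. For $p<2$, consider $\Psi_g/(\exp(c_2|g|^2)-1)$, which is continuous in $g\ne0$. It tends to zero at infinity because $c_2>1/2$. As $g\to0$ it approaches a bounded set of quadratic forms. These vectors thus form a relatively compact set, whose closed convex hull is compact and contains $\Theta/K_2$.

Take a finite $\eta$-net in $\Theta$, and use orthonormal coordinates on its span. By Lemma 4.1(a) and $L_1$-approximation, there is a Lipschitz test $\psi$ with level at most $\alpha+\eta$ and Type II error at most $B(x_0)+\eta$ on the net. (If $\Theta$ is empty, take $\psi=0$. Step 6 then shows that no $F$ satisfies the assumptions made so far.)

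For $p\ge2$, let $\phi=(\phi_l)$ be the orthonormal basis of this span. For $p<2$, approximate that basis by bounded Lipschitz elements of $\mathcal H$ and orthonormalize. Do this so closely that the coordinate vector of each net point changes by at most $\eta$.

By (21) and the central limit theorem, $Z=n^{-1/2}\sum_i\phi(X_i)$ satisfies
$$E\psi(Z)=E\psi(EZ+\xi)+o(1),\qquad EZ=n^{-1/2}\sum_i\big(\langle\phi_l,\Psi_{g_i}\rangle\big)_l.\tag{23}$$
Taking $F=0$ shows that the whole test has level at most $\alpha+4\eta+o(1)$.

*Step 6: power.* On light blocks $\|\Psi_{g_i}\|\le|g_i|^2$. By (18) and Bessel's inequality, they contribute at most $\eta$ to $|EZ|$ and at most $\eta\sqrt T$ to $\sum_i|g_i|^2$.

For $p<2$, call a block *large* if $|g_i|>r_0$. There are at most $K_1\sqrt T/r_0^2$ large blocks. Since $\phi$ is bounded, we can fix $r_0$ so that they contribute at most $\eta$ to $|EZ|$. By (16) and (17), we can also ensure that they contribute at most $2\eta\sqrt T$ to $\sum_i|g_i|^2$.

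Put
$$\nu=\frac L{bT}\sum\delta_{g_i/a},$$
summing over the blocks that are neither light nor large. Then
$$\mathcal E(\nu)=T^{-1/2}\sum|g_i|^2,\qquad N(u_\nu)=[\![(g_i)]\!]/r,\qquad\theta_\nu=n^{-1/2}\sum\Psi_{g_i}.$$
For $p\ge2$ its mass is at most one. By (16), (19), (20) and (22), $\theta_\nu\in\Theta$ for large $T$.

Thus $EZ$ is within $4\eta$ of the coordinate vector of a net point. By (23), the last step accepts with probability at most $B(x_0)+5\eta+o(1)$. The excluded pairs $(L,U)$ have probability at most $\eta+\sqrt\eta$. $\square$

### 4.4. Proof of Theorem 2.1

*Upper bound in (3).* Apply Theorem 2.3, correct the level, and let $\eta\to0$ and $x_0\uparrow x$.

*Lower bound in (3).* Let $x_1>x$ and $\delta>0$. By (8), some finite family of patterns with $\mathcal E\ge x_1$ and $N\le1$ has $\beta_\alpha>B(x_1)-\delta$. Shrink their amplitudes slightly and apply Lemma 4.1(b). This gives block measures $\nu_j$ with $\mathcal E(\nu_j)>x$ and $N(u_{\nu_j})<1$, whose Gram matrix $\Gamma$ still has $\beta_\alpha>B(x_1)-\delta$.

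Let $T=nL$. Under the $j$th prior the $n$ blocks are independent. For each atom $g$, a block equals each of $\pm ag$ with probability $b\nu_j\{g\}/2$; otherwise it is zero. Since $nb\to\infty$, each atom occurs $(1+o_P(1))nb\nu_j\{g\}$ times. Using (12),
$$\|F\|_2^2=(\mathcal E(\nu_j)+o_P(1))\sqrt T,\qquad|F|\le(N(u_{\nu_j})+o_P(1))r,\qquad\|F\|_p=O_P(r).$$
By (7), the prior probability of the alternative tends to one.

The likelihood ratio of the $j$th mixture is $\prod_i(1+Z_{ij})$, where
$$Z_{ij}=b\int\Big(\exp(-a^2\|g\|_2^2/2)\cosh\big(a\textstyle\int\tau_{(i-1)L}g\,dY\big)-1\Big)\nu_j(dg).$$
Under $H_0$ these vectors are centred and i.i.d. over $i$. They satisfy $EZ_{ij}^4=O(T^{-2})$ and
$$nEZ_{ij}Z_{il}=nb^2\iint\big(\cosh(a^2\langle g,g'\rangle)-1\big)\,d\nu_j\,d\nu_l\to\Gamma_{jl}.$$
Expanding the logarithm shows that the log-likelihood ratios converge jointly to the normal law with means $-\Gamma_{jj}/2$ and covariance $\Gamma$. These are the log-likelihood ratios of the Gaussian problem with Gram matrix $\Gamma$.

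By Le Cam's theorem [17, Theorem 15.1], every limit of power functions along a subsequence is the power function of a test in that problem. Hence $\liminf\beta^*(x\gamma_0)\ge B(x_1)-\delta$, which proves (3).

*The constant is positive and finite.* The set $\mathcal K$ is nonempty, since any nonzero pattern can be rescaled into it. So $B(0+)=1-\alpha$ and $C_*>0$. By (16), the Hermite tests alone have both errors at most $\eta+o(1)$ when $x>K_1$. With (3), this gives $B(\infty)=0$ and $C_*<\infty$.

*Proof of (4).* For $x<C_*$ we have $B(x+)>\beta$. By (3), it remains to show that $B(x-)<\beta$ for $x>C_*$. This follows from the implication
$$\beta_\alpha(\Theta)\le\beta,\quad0<\rho<1\quad\Longrightarrow\quad\beta_\alpha(\Theta/\rho)<\beta,\tag{24}$$
which we prove for any set $\Theta$.

For a finite subset of $\Theta$, take a test $\psi$ of size $\alpha$ and power at least $1-\beta$. Put $v(y)=E\psi(\rho y+\sqrt{1-\rho^2}\,\xi)$. Then $E_0v=\alpha$ and $E_{\theta/\rho}v\ge1-\beta$.

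By the Neyman–Pearson lemma, $\Phi^{-1}(v)$ is Lipschitz with constant $\rho/\sqrt{1-\rho^2}$ (cf. [3]). By the Gaussian Poincaré inequality, its variance under any shift is at most $\rho^2/(1-\rho^2)$. If $Ev\in[\alpha,1-\beta/2]$, Chebyshev's inequality bounds its mean as well. Consequently $P(v\notin[\delta,1-\delta])\to0$ as $\delta\to0$, at a rate depending only on $\alpha,\beta,\rho$.

Let $\psi'$ be $v+\delta\big(v-(1+\alpha-\beta)/2\big)$, truncated to $[0,1]$. Truncation changes it by at most $\delta\mathbf 1\{v\notin[\delta,1-\delta]\}$. With $c=(1-\alpha-\beta)/2$, we get
$$E_0\psi'\le\alpha-c\delta+o(\delta),\qquad E_{\theta/\rho}\psi'\ge\min\{1-\beta+c\delta-o(\delta),\ 1-\beta/2-\delta\}.$$
These bounds are uniform over finite subsets, so a small $\delta$ proves (24).

*Part (ii).* Use (7) with $T=1$. By (10) and (11), $\|F-\Pi_1F\|_2^2\le CR^2$. The chi-square test based on $\Pi_1dY$ gives the upper bound.

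Since $R\Delta^{-s}\ge M\Delta^{1/2}/\varepsilon$ is large, the ball contains every polynomial of degree less than $m$ with $\|F\|_2^2\le c_0$. Against the uniform prior on a sphere of such polynomials, the chi-square test is most powerful. This gives the lower bound. $\square$

### 4.5. Proof of Theorem 2.2

(i) Under mixing of patterns, the energy and the representing vector are affine, and so is $u_\lambda^p$ when $p<\infty$. For $q\ge p$, the functional $N(u)^p=\|h^{-sp}u^p\|_{L_{q/p}(dh/h)}$ is convex in $u^p$. For $p=q=\infty$, the profile of a mixture is the maximum of the profiles. In both cases $\mathcal K$ is convex.

Let $\theta_0$ be the point of least norm in its closure. Then $\langle\theta,\theta_0\rangle\ge\kappa^2$ on $\mathcal K$. The Neyman–Pearson lemma gives "$\ge$" in (5), and $B(\infty)=0$ then forces $\kappa>0$. The linear test in direction $\theta_0$ gives "$\le$".

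(ii) Represent patterns by their spectral densities, as in (6). The inequalities of Minkowski and Hölder give, for $S\in\mathcal K$,
$$\Big(\int_{|\omega|>1/h}S\Big)^{1/2}\le\frac Ch\int_0^hu_S(v)\,dv\le Ch^s.\tag{25}$$
Let $S_0$ be the point of least norm $\kappa_0$ in the closed convex hull of $\mathcal K$. By (25), every $S\in\mathcal K$ has mass at least $1/2$ on a fixed bounded interval, so $\kappa_0>0$. Also
$$\langle S,S_0\rangle\ge\kappa_0^2\qquad(S\in\mathcal K).\tag{26}$$

*Step 1: $S_0$ cannot satisfy both $1\le\int S_0<\infty$ and $N(u_{S_0})\le1$.* Suppose it does. Choose a band $\omega_0\le|\omega|<2\omega_0$ on which $S_0$ has positive mass. Choose an even function $\phi$ supported there, with $|\phi|\le1$, $\phi S_0\neq0$ and $\int\phi S_0=\int\phi S_0^2=0$. Put $S_\pm=(1\pm\phi)S_0$.

The squared profiles of $S_\pm$ have the same positive limit as $h\to\infty$. Expanding the sine in (6) shows that their difference is the Fourier transform of a function that equals a nonzero multiple of $\phi S_0$ on the band. So they are not proportional. Since $q/2<1$, the strict reverse Minkowski inequality gives
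$$N(u_{S_+})^2+N(u_{S_-})^2<2N(u_{S_0})^2\le2.$$
Hence one of the two, say $S_1$, has $N(u_{S_1})<1$, $\int S_1\ge1$ and $\langle S_1,S_0\rangle=\kappa_0^2$.

A uniform probability density $S_2$ on a long symmetric interval has $\langle S_2,S_0\rangle<\kappa_0^2$. For small $\delta>0$, the density $(1-\delta)S_1+\delta S_2$ has mass at least one, $N<1$, and inner product with $S_0$ below $\kappa_0^2$. Truncate it to a long interval and restore its mass by a constant factor. The result lies in $\mathcal K$ and contradicts (26).

*Step 2: a finite-dimensional separation.* There are a finite-dimensional space $V\ni S_0$ and $c>0$ such that the projection of $\mathcal K$ on $V$ stays at distance at least $c$ from $S_0$.

Otherwise some sequence $S_n\in\mathcal K$ has $\int_{-\omega}^\omega S_n\to\int_{-\omega}^\omega S_0$ for every rational $\omega$. By (25), the $S_n$ converge weakly to $S_0$ as finite measures. Then $1\le\int S_0<\infty$ and $u_{S_n}\to u_{S_0}$ pointwise. Fatou's lemma gives $N(u_{S_0})\le1$, contradicting Step 1.

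*Step 3: the linear test can be improved.* Write the observation in $V$ as $(y_1,y')$, with $y_1$ along $S_0$. Put $z=z_{1-\alpha}$ and $v(y')=E\exp(-|\xi|^2)-\exp(-|y'|^2)$. Reject if $y_1>z-\delta v(y')$. Uniformly in the shift $(\theta_1,\theta')$, the power is
$$\Phi(\theta_1-z)+\delta\,\Phi'(\theta_1-z)\,E_{\theta'}v+O(\delta^2).$$
Here $E_{\theta'}v$ vanishes at $\theta'=0$ and increases strictly with $|\theta'|$. In particular, the level is $\alpha+O(\delta^2)$.

On $\mathcal K$ we have $\theta_1\ge\kappa_0$, and either $\theta_1\ge\kappa_0+c/2$ or $|\theta'|\ge c/2$. For small $\delta$, the power therefore exceeds $\Phi(\kappa_0-z)$ by a fixed positive multiple of $\delta$. After correcting the level, we get $B(1)<\Phi(z-\kappa_0)$. So (5) would require $\kappa>\kappa_0$.

On the other hand, take a finitely supported prior on $\mathcal K$ with mean $\bar\theta$. As $t\to0$, the corresponding mixture of the laws $\mathcal N(t\theta,I)$ is within $O(t^2)$ of $\mathcal N(t\bar\theta,I)$ in total variation. Hence
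$$\beta_\alpha(t\mathcal K)\ge\Phi(z-t\|\bar\theta\|)-O(t^2).$$
So (5) would require $\kappa\le\|\bar\theta\|$ for every such $\bar\theta$, that is, $\kappa\le\kappa_0$. The two requirements are incompatible. $\square$
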